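# Can We Learn the Winning Weights? The Minimax Regret of Rank Aggregation in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ algorithms are ranked on $n$ datasets, and we wish to estimate the probability that each of them wins the next one. Painsky proposed a weighted average of the frequencies of the top $K$ ranks, and compared it empirically with an oracle that knows the best weights. We determine how closely this oracle can be approached in total variation. For large $n$, if $m$ is at least a constant fraction of $n$ and $2\le K\le n^{1/5}$, the minimax regret is of order
$$\sqrt{\frac{\min\{K,\lceil m/n\rceil,\log n\}}{\log n}}.$$
The lower bound applies to every estimator that maps the complete rankings to a probability vector, even if the oracle has only two fixed weight vectors to choose from. The upper bound is attained by an explicit rule for selecting the weights. In particular, the regret can be made to vanish uniformly in $m$ if and only if $K=o(\log n)$.

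## 1 Introduction

A comparative study ends with a table of rankings, and its reader wants to know how likely each algorithm is to win on a new problem. Counting wins gives the maximum likelihood estimator (MLE). Painsky [1] suggested giving partial credit for lower places as well. This reduces variance, but it adds bias when an algorithm often comes second and seldom wins. How much credit should a second place receive? Can the table itself tell us?

The theorems of [1] bound the worst-case total variation (TV) risk of weights that are fixed in advance, and the weights they yield are close to those of the MLE. The experiments of [1] use a more ambitious benchmark: an oracle that picks the best weights for the true distribution of rankings. A leave-one-out scheme is offered for learning the weights from data, without a bound on its distance from this oracle.

In this work we find the smallest achievable distance, or *regret*, under TV. Our rates are sharp when the number of algorithms is at least proportional to the number of datasets and the number of weighted ranks is at most $n^{1/5}$.

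The main result is a lower bound. Its simplest case has $m=n$ and two candidates: the MLE, and the estimator that moves a prescribed weight of order $1/\sqrt{\log n}$ to the runner-up. For every estimator there is a distribution on which one of these two has smaller risk, by a margin of order $1/\sqrt{\log n}$. The estimator may be nonlinear and may use all the ranks. With more algorithms the margin grows as the square root of the number of weighted ranks. It reaches a constant when $K$ and $m/n$ are both of order $\log n$.

We then give a weight selection rule that attains this rate. We also show that the TV version of the leave-one-out scheme is inconsistent, already for three algorithms.

## 2 Related Work

*Competitive distribution estimation* compares an estimator with an oracle that knows the distribution up to relabeling. Under Kullback–Leibler (KL) loss the regret is polynomially small [2, 3]. Under TV, Valiant and Valiant [4] showed that it vanishes uniformly in the alphabet size. These oracles are very flexible and see one count per symbol. The oracle in our lower bound only chooses between two linear functions of the rank counts.

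*Aggregation of linear estimators* is well understood in the Gaussian model with squared loss. For two linear estimators of bounded operator norm, the better one can be matched at the parametric rate, without sample splitting. See Bellec [5], and Peng [6] for recent extensions. Our result shows that this fails for rank weights under TV.

*Hypothesis selection* compares an estimator with the better of two known distributions in TV. If the remainder must vanish uniformly in the domain size, the optimal leading constant is two. See Bousquet, Kane and Moran [7], who attribute the lower bound to Chan et al. This is the nearest analogue of our constant-regret regime. Our candidates, however, are computed from the sample and have at most $Kn$ nonzero entries, and leading constant one is possible when $K=o(\log n)$.

*Estimation of non-smooth functionals* is the source of two of our tools: indistinguishable pairs of priors, and unbiased estimation of a smooth approximation [8, 9]. Jiao, Han and Weissman [10] showed that, under regularity conditions, the distance to a known distribution $q$ is estimated at the rate $\sum_j\min\{q_j,\sqrt{q_j/(n\log n)}\}$. This suggests the scale of our answer. It does not give a lower bound on regret, since an estimator might beat both candidates without learning which is better.

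To exclude that possibility we need a prior under which a linear estimator is Bayes optimal. Barnes, Dytso and Poor [11] constructed priors for a Poisson mean whose posterior median is affine, with any slope in $(0,1/e)$. We follow their plan of solving finitely many equations and passing to a limit. We need slope exactly one, so we work with another quantile and use different existence and tightness arguments.

## 3 Definitions and Problem Statement

We observe $n$ independent rankings of $m$ algorithms, drawn from a distribution $P$. Let $p_j$ be the probability that algorithm $j$ is ranked first, and let $r^{(l)}_j$ be the number of times it is observed in position $l$. Write $\Delta_d$ for the set of probability vectors of length $d$. The estimators of [1] are
$$\hat p^w=\frac1n\sum_{l=1}^K w_l\,r^{(l)},\qquad w\in\mathcal W.$$
Here $\mathcal W$ is either $\Delta_K$ or its subset of non-increasing vectors. All our results hold for both choices. We keep the normalization of [1],
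$$D_{\rm TV}(p,q)=\sum_j|p_j-q_j|=2-2\sum_j\min\{p_j,q_j\}.\tag{1}$$

An *estimator* is any map, possibly randomized, from the $n$ complete rankings to $\Delta_m$. The minimax regret is
$$\mathcal R(n,m,K)=\inf_{\hat p}\sup_P\Big[\mathbb E D_{\rm TV}(p,\hat p)-\min_{w\in\mathcal W}\mathbb E D_{\rm TV}(p,\hat p^w)\Big].$$
Our bounds are stated through the effective number of ranks,
$$\kappa=\min\{K,\lceil m/n\rceil,\log n\}.$$
Logarithms are natural. The symbols $c,C,n_0$ denote positive universal constants, which may change between occurrences.

Both bounds use one smoothing kernel. Fix a smooth, even function $\psi\ge0$ supported in $[-1/4,1/4]$, and let $\phi(x)=\int\psi(\omega)e^{i\omega x}d\omega$. Scale $\psi$ so that $J=\phi^2$ is a probability density. Then $J$ is even and entire, and it decays faster than any power in each bounded horizontal strip. Its Fourier transform is supported in $[-1/2,1/2]$. Plancherel's identity and the Leibniz rule give
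$$\int|J(x+iy)|\,dx\le e^{|y|/2},\qquad \int|J^{(d)}(x)|\,dx\le1\quad(d\ge0).\tag{2}$$
Inserting a factor $e^{-\varepsilon x}$ and letting $\varepsilon\downarrow0$ shows that
$$\gamma:=\int_0^\infty J(x)\sin x\,dx=\int\frac{(\psi*\psi)(\omega)}{1-\omega^2}\,d\omega>0.\tag{3}$$

## 4 A Lower Bound for Every Scheme

For an integer $1\le k\le K/2$ and a number $0<h\le1/2$, define two non-increasing weight vectors,
$$w^-=\frac1k(\underbrace{1,\dots,1}_{k},0,\dots,0),\qquad w^+=\frac1k(\underbrace{1-h,\dots,1-h}_{k},\underbrace{h,\dots,h}_{k},0,\dots,0).\tag{4}$$
Our main theorem, proved in Section 6.1, shows that competing with these two is already hard.

**Theorem 1.** *Let $n\ge n_0$, $m\ge n^{4/5}$ and $2\le K\le m$. There are $k$ and $h$, depending only on $(n,m,K)$, such that every estimator $\hat p$ satisfies*
$$\sup_P\Big[\mathbb E D_{\rm TV}(p,\hat p)-\min_{w\in\{w^-,w^+\}}\mathbb E D_{\rm TV}(p,\hat p^w)\Big]\ \ge\ c\,\min\Big\{1,\frac mn\Big\}\sqrt{\frac{\kappa}{\log n}}.$$
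*If $K\le3$ or $m\le n$, one can take $k=1$ and $h$ of order $1/\sqrt{\log n}$, so that $\hat p^{w^-}$ is the MLE.*

Let us describe the construction. By (1), an estimator distributes one unit of mass so as to maximize its overlap with $p$. Under a prior, it does best by giving every algorithm the same posterior quantile. We build a prior for which this quantile is the estimate given by $w^-$, for every value of the counts. The prior has an atom at a win probability of about $1/(nk)$.

Next, we spread this atom over a relative width of order $\sqrt{k/\log n}$, in two ways that the data cannot distinguish. Under their mixture, $w^-$ remains optimal to first order. Under one of them, $w^+$ gains an amount proportional to the width. The oracle collects this gain, and an estimator cannot.

The dependence on $k$ has a simple cause. Averaging $k$ ranks produces estimates as small as $1/(nk)$. Only the wins can verify these estimates, and such an algorithm wins about $1/k$ times in the whole sample.

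## 5 A Rate-Optimal Data Dependent Scheme

We first examine the TV leave-one-out criterion of [1]. Let $y_i$ be the winner of dataset $i$. Let $\hat p^w[-i]$ be computed without that dataset, still with the factor $1/n$. The criterion is
$$\frac1n\sum_{i,j}\big|\mathbb I(y_i=j)-\hat p^w_j[-i]\big|=2-\frac1n-\frac2n\sum_i\hat p^w_{y_i}[-i].$$
For fixed $P$, it converges almost surely and uniformly in $w$ to $2-2\sum_lw_l\langle p,p^{(l)}\rangle$, where $p^{(l)}=\mathbb E r^{(l)}/n$.

Take $m=K=3$. Give probability $0.2$ to each of the rankings $[1,2,3]$ and $[1,3,2]$, and $0.3$ to each of $[2,1,3]$ and $[3,1,2]$. Then
$$p=(0.4,0.3,0.3),\qquad p^{(2)}=(0.6,0.2,0.2),\qquad p^{(3)}=(0,0.5,0.5),$$
and the three inner products are $0.34$, $0.36$ and $0.30$. Over $\Delta_3$, the selected weights tend to $(0,1,0)$ and the loss tends to $0.4$. Over non-increasing weights, they tend to $(1/2,1/2,0)$ and the loss tends to $0.2$. The loss of the MLE tends to zero. This example concerns the TV criterion only, and not the KL criterion used in the experiments of [1].

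We therefore estimate the overlap in (1) directly. Let $T=\lfloor(\log n)/30\rfloor$, and for $a\ge0$ define
$$G_a(u)=\int\min\Big\{a,\ 2T,\ \big(u+x/\sqrt T\big)^2\Big\}J(x)\,dx.$$
This function is even. By (2), its $d$-th derivative is bounded by $2T\cdot T^{d/2}$ on the real line. Hence, for every $\theta\ge0$,
$$G_a(\sqrt\theta)=\sum_{d\ge0}c_d(a)\theta^d,\qquad |c_d(a)|\le\frac{2T\cdot T^d}{(2d)!}.\tag{5}$$
For a vector of counts $N=(N_1,\dots,N_K)$, put
$$\Phi_w(N)=\min\{N_1,w\cdot N\}\,\mathbb I(N_1>T)+\sum_{s=0}^{\min\{T,N_1\}}\frac{N_1!}{s!}\,c_{N_1-s}\Big(w_1s+\sum_{l\ge2}w_lN_l\Big).\tag{6}$$
The term indexed by $s$ evaluates the weighted count after $N_1-s$ wins are left out.

**Algorithm 1 (overlap maximization).**

1. Fix a $1/n$-net $\mathcal G\subset\mathcal W$ in $\ell_1$, with $|\mathcal G|\le(3n)^K$.
2. Choose $\hat w\in\mathcal G$ to maximize $\sum_j\Phi_w\big(r^{(1)}_j,\dots,r^{(K)}_j\big)$.
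3. Return $\hat p^{\hat w}$.

This rule competes even with an oracle that sees both $p$ and the sample. The proof is in Section 6.2.

**Theorem 2.** *Let $n\ge n_0$ and $2\le K\le\min\{m,n^{1/5}\}$. For every $P$, Algorithm 1 satisfies*
$$\mathbb E D_{\rm TV}(p,\hat p^{\hat w})\le\mathbb E\min_{w\in\mathcal W}D_{\rm TV}(p,\hat p^w)+C\sqrt{\frac\kappa{\log n}}.$$

The two theorems together give the minimax rate.

**Corollary 3.** *Fix $\alpha\in(0,1]$. For all sufficiently large $n$, all $m\ge\alpha n$ and all $2\le K\le n^{1/5}$,*
$$c\,\alpha\sqrt{\frac\kappa{\log n}}\le\mathcal R(n,m,K)\le C\sqrt{\frac\kappa{\log n}}.$$
*Further, for $n\ge n_0$ and every $K\ge2$, $\sup_{m\ge K}\mathcal R(n,m,K)$ is of order $\min\{1,\sqrt{K/\log n}\}$.*

For the last assertion, apply Theorem 1 with $m=nK$, and use the trivial bound $\mathcal R\le2$ when $K>n^{1/5}$. Thus, guaranteeing a small regret $\varepsilon$ for every number of algorithms takes $\exp(\Theta(K/\varepsilon^2))$ datasets.

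## 6 Proofs

### 6.1 A proof for Theorem 1

We begin with a prior for a Poisson mean under which the observed count is a fixed posterior quantile.

**Proposition 1.** *There exist $\tau\in(0,1/4]$ and a distribution $\pi$ on $[0,\infty)$ with the following properties, where $\lambda\sim\pi$ and $S\mid\lambda\sim{\rm Poi}(\lambda)$.*

*(a) The atoms of $\pi$ are exactly $0$ and $1$, and every open subinterval of $(0,\infty)$ has positive mass.*

*(b) $\mu:=\mathbb E\lambda\le1/3$ and $\mathbb E\lambda^2\le1$.*

*(c) For every integer $s\ge0$,*
$$\mathbb P(\lambda>s\mid S=s)+\tfrac12\,\mathbb I(s=1)\,\mathbb P(\lambda=1\mid S=1)=\tau.\tag{7}$$

*Proof.* Let $v(\lambda)=\mathbb E[(1+S)^2\mid\lambda]=1+3\lambda+\lambda^2$, and define $\tau$ by
$$2\tau=\inf_{\lambda>0}\frac{\mathbb E[(1+S)^2\,\mathbb I(S<\lambda)\mid\lambda]}{v(\lambda)}.$$
The numerator is at least $e^{-\lambda}$. By the central limit theorem, the ratio tends to $1/2$ as $\lambda\to\infty$. So $0<\tau\le1/4$.

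For an integer $i\ge0$ other than $1$, let $\eta_i$ be uniform on $(i,i+1)$. Let $\eta_1$ be the equal mixture of the point mass at $1$ and the uniform distribution on $(1,2)$. Fix $R\ge2$ and a probability vector $x=(x_0,\dots,x_R)$. For $1\le s\le R$, let $F_s(x)$ be the left side of (7) under the prior $\sum_ix_i\eta_i$. Set $F_0=F_{R+1}=\tau$ and $d_i=F_{i+1}-F_i$. The functions $d_0,\dots,d_R$ are continuous and sum to zero.

We claim that $x_i=0$ implies $d_i\ge0$. If $x_0=0$, then $F_1\ge1/2$. If $x_R=0$, then $F_R=0$. If $x_i=0$ with $1\le i<R$, then
$$F_i=\mathbb P(\lambda>i+1\mid S=i)\le\mathbb P(\lambda>i+1\mid S=i+1)=F_{i+1},\tag{8}$$
because the second posterior is the first one reweighted by the increasing function $\lambda$.

By Brouwer's theorem, the map $x_i\mapsto(x_i+d_i^+)/(1+\sum_jd_j^+)$ has a fixed point. At this point $d_i^+=x_i\sum_jd_j^+$. If the last sum were positive, then $d_i$ would be positive where $x_i>0$ and non-negative elsewhere, contradicting $\sum_id_i=0$. Hence all $d_i$ vanish, and (7) holds for $1\le s\le R$. Now mix in an atom at zero, with the weight that makes (7) hold for $s=0$. This leaves the other posteriors unchanged. Call the resulting prior $\pi_R$.

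Under $\pi_R$ we have $\mathbb P(\lambda>s,S=s)\le\tau\,\mathbb P(S=s)$ for every $s$, since the left side is zero for $s>R$. Multiplying by $(1+s)^2$ and summing,
$$2\tau\,\mathbb E[v(\lambda);\lambda>0]\le\tau\,\mathbb Ev(\lambda)\le\tau\big(1+\mathbb E[v(\lambda);\lambda>0]\big).$$
Thus $\mathbb E[v(\lambda);\lambda>0]\le1$ for every $R$. The mixture weights are therefore tight, and a subsequence of $\pi_R$ converges in total variation to a mixture $\pi$ of the same components. Fatou's lemma gives (b). Equation (7), multiplied by $\mathbb P(S=s)$, passes to the limit. Its case $s=0$ shows that $0<\pi(\{0\})<1$. So every value of $S$ has positive probability, and (c) follows.

By (c), the support of $\pi$ is unbounded. The weight of $\eta_0$ is positive, as otherwise the left side of (7) would be at least $1/2$ for $s=1$. Suppose that $\eta_i$ had weight zero for some $i\ge1$. Then (8) would hold strictly, since there are positive values of $\lambda$ on both sides of $i+1$. This contradicts (c), and (a) follows. ∎

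Next, we define an experiment for a single algorithm. Fix an integer $k\ge1$ and $\zeta\in(0,1]$. Under the law $Q_\pm$, draw $\lambda\sim\pi$ and, independently, $\xi$ with density $(1\mp\sin x)J(x)$. Put
$$t=\begin{cases}(1+\zeta\xi)^2,&\lambda=1,\\ \lambda,&\lambda\ne1,\end{cases}\qquad \rho=(t,\underbrace{\lambda,\dots,\lambda}_{k-1},\underbrace{\mu,\dots,\mu}_{k}).$$
Given $\rho$, draw independent counts $N_l\sim{\rm Poi}(\rho_l/k)$ for $l\le2k$. Let
$$S=\sum_{l\le k}N_l,\qquad U=\sum_{l>k}N_l,\qquad Q=\tfrac12(Q_++Q_-).$$
The variable $U\sim{\rm Poi}(\mu)$ is independent of $(\lambda,\xi,S)$. The Fourier transform of $J$ vanishes near $\pm1$, so $\xi$ has mean zero under both laws. Therefore
$$\mu\le\mathbb E_{Q_\pm}t\le\mu+C\zeta^2,\qquad\mathbb E_{Q_\pm}t^2\le C.\tag{9}$$

We score an estimate $a\ge0$ of $t$ by
$$g(t,a)=\min\{t,a\}-\tau a.$$
The second term will account for the constraint on total mass. The function $g(t,\cdot)$ is concave and $1$-Lipschitz, with supergradient $\mathbb I(t>a)-\tau$.

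**Proposition 2.** *There are universal constants $\delta\in(0,1/4]$, $\zeta_0\in(0,1]$ and $c_1>0$ with the following property. Let $k\ge1$, $\zeta\le\zeta_0$ and $h=2\delta\zeta$. Put $a^-=S$ and $a^+=(1-h)S+hU$. Then*
$$\tfrac12\,\mathbb E_{Q_+}g(t,a^+)+\tfrac12\,\mathbb E_{Q_-}g(t,a^-)\ \ge\ \sup_{a(\cdot)\ge0}\mathbb E_Q\,g(t,a(N))+c_1\zeta.$$

*Proof.* All limits as $\zeta\to0$ below are uniform in $k$. Let $Q^0$ and $Q^0_+$ be obtained from $Q$ and $Q_+$ by giving $N_1$ the mean $\lambda/k$ in place of $t/k$. The squared Hellinger distance between ${\rm Poi}(x)$ and ${\rm Poi}(y)$ is $2-2e^{-(\sqrt x-\sqrt y)^2/2}$. Hence, for the joint laws of $(\lambda,\xi,N)$,
$$\int\big(\sqrt{dQ}-\sqrt{dQ^0}\big)^2\le\mathbb E_Q\big(\sqrt t-\sqrt\lambda\big)^2\le C\zeta^2.\tag{10}$$
The same bound holds for $Q_+$ and $Q_+^0$. Define
$$\chi=\mathbb I(\lambda>S)+\mathbb I(\lambda=S=1,\ \xi>0).$$
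Under $Q^0$, the statistic $S\sim{\rm Poi}(\lambda)$ is sufficient for $\lambda$, and $\xi$ is symmetric and independent of $(\lambda,N)$. So (7) says that
$$\mathbb E_{Q^0}[\chi-\tau\mid N]=0.\tag{11}$$

*Step 1: no function of $N$ improves on $S$ to first order.* For a value $\nu$ of $N$, let $q_\nu=Q(N=\nu)$. Let $H_\nu^2$ be the part of the integral in (10) that comes from $\{N=\nu\}$. By (11) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E_Q[\chi-\tau;N=\nu]\big|\le\min\big\{q_\nu,\ H_\nu(2\sqrt{q_\nu}+H_\nu)\big\}\le3H_\nu\sqrt{q_\nu}.$$
Thus $\mathbb E_Q[\chi-\tau\mid N]$ has $L^2(Q)$ norm at most $C\zeta$. Also, $\chi=\mathbb I(t>S)$ unless $|\zeta\xi|\ge1/3$, an event of probability at most $C\zeta^2$. It follows that
$$b(N):=Q(t>S\mid N)-\tau\quad\text{satisfies}\quad\|b\|_{L^2(Q)}\le C\zeta.$$
The supremum in the proposition is attained at the quantile $a^*=\inf\{a\ge0:Q(t>a\mid N)\le\tau\}$. By concavity,
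$$\mathbb E_Q[g(t,a^*)-g(t,S)]\le\mathbb E_Q[b(N)(a^*-S)]\le C\zeta\,\|a^*-S\|_{L^2(Q)}.\tag{12}$$

We show that the last norm tends to zero. Fix $S=s$ and $N_1=s_1\le s$. The posterior of $(\lambda,\xi)$ under $Q$ is its posterior under $Q^0$, reweighted on $\{\lambda=1\}$ by $t^{s_1}e^{-(t-1)/k}$. This factor tends to one and is at most $e(1+|\xi|)^{2s_1}$, which is integrable. So the posterior of $t$ converges weakly to the law of $\lambda$ given $S=s$ in Proposition 1.

Let $0<\varepsilon<1$. By (a) and (c), this limiting law gives mass less than $\tau$ to $(s+\varepsilon,\infty)$. If $s\ge1$, it gives mass greater than $\tau$ to $(s-\varepsilon,\infty)$. Neither endpoint is an atom. Hence $a^*\to s$ for each fixed $(s_1,s)$.

Let $\bar t=\lambda+(1+|\xi|)^2\ge t$. Its law does not depend on $(k,\zeta)$, and it has a finite second moment. We have $\tau(a^*)^2\le\mathbb E_Q[\bar t^{\,2}\mid N]$, and $S$ is stochastically dominated by a Poisson variable with random mean $\bar t$. So $S$ is tight and $(a^*-S)^2$ is uniformly integrable. The norm in (12) therefore tends to zero, and
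$$\sup_a\mathbb E_Q\,g(t,a(N))\le\mathbb E_Q\,g(t,S)+o(\zeta).\tag{13}$$

*Step 2: under $Q_+$, the estimate $a^+$ improves on $S$ to first order.* By concavity,
$$g(t,a^+)-g(t,S)\ge h\,Y,\qquad Y:=\big(\mathbb I(t>a^+)-\tau\big)(U-S).$$
The second moment of $Y$ is bounded under both $Q_+$ and $Q_+^0$. By (10), its two expectations differ by $o(1)$. Under $Q^0_+$, the law of $(\lambda,\xi,S,U)$ does not depend on $(k,\zeta)$. As $\zeta\to0$, almost surely,
$$\mathbb I(t>a^+)\ \to\ \mathbb I(\lambda>S)+\mathbb I\big(\lambda=S=1,\ \xi>\delta(U-1)\big).$$
Here we used that $\pi$ has no atoms at $2,3,\dots$, and that both sides vanish when $\lambda=S=0$. As $\delta\to0$, the right side tends to $\chi$ almost surely.

By (3), $Q_+^0(\xi>0)=1/2-\gamma$. So (7) shows that $\mathbb E_{Q_+^0}[\chi-\tau;S=s]$ equals zero for $s\neq1$ and $-\gamma\,\pi(\{1\})/e$ for $s=1$. Since $U$ is independent with mean $\mu$,
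$$\mathbb E_{Q_+^0}[(\chi-\tau)(U-S)]=(1-\mu)\,\gamma\,\pi(\{1\})/e>0.$$
By dominated convergence, we can fix $\delta$ so small that $\mathbb E_{Q_+}Y\ge c$ for all sufficiently small $\zeta$. The left side in the proposition is then at least $\mathbb E_Q\,g(t,S)+c\delta\zeta$. Together with (13), this proves the claim. ∎

The counts reveal almost nothing about the sign.

**Proposition 3.** *Let $\Omega=\sqrt k/\zeta$. For every set $B$,*
$$|Q_+(N\in B)-Q_-(N\in B)|\le2e^{-\Omega^2/32}.$$

*Proof.* Given $\lambda$, the count $N_1$ is independent of the other counts. Only its law depends on the sign, and only when $\lambda=1$. It therefore suffices to consider $N_1$ given $\lambda=1$. Its Poisson mean is then $(k^{-1/2}+\xi/\Omega)^2$.

For a set $B$ of non-negative integers, let $F(z)=\sum_{s\in B}e^{-z^2}z^{2s}/s!$. This function is entire, and $|F(u+iy)|\le e^{y^2-u^2}e^{u^2+y^2}=e^{2y^2}$. The difference of the two conditional probabilities is
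$$-2\,{\rm Im}\int e^{ix}F\big(k^{-1/2}+x/\Omega\big)J(x)\,dx.$$
Shift the contour upward by $y>0$. By (2), the absolute value is at most $2\exp(-y/2+2y^2/\Omega^2)$. Take $y=\Omega^2/8$. ∎

We now assemble many such algorithms into a distribution over rankings.

**The prior.** Set $\Omega=12\sqrt{\log n}$, and
$$k=\min\big\{\lfloor K/2\rfloor,\ \lceil m/n\rceil,\ \lfloor\zeta_0^2\Omega^2\rfloor\big\},\qquad\zeta=\frac{\sqrt k}{\Omega},\qquad h=2\delta\zeta,$$
$$M=\big\lfloor\tfrac12\min\{m,nk\}\big\rfloor,\qquad M'=\lceil\sqrt n\rceil,\qquad\epsilon=n^{-1/4}.$$
For large $n$ we have $k\ge1$, $M+M'+2k\le m$, and
$$\frac{M\zeta}{nk}\ge c\,\min\Big\{1,\frac mn\Big\}\sqrt{\frac\kappa{\log n}}.\tag{14}$$

Draw a uniform sign $\sigma$. For the *main* algorithms $j\le M$, draw $(t_j,\rho_j,N_j)$ independently from $Q_\sigma$. The next $M'$ algorithms are *fillers*. For them, set $t_j=\rho_{jl}=\bar\rho$ for all $l\le2k$ and draw independent counts $N_{jl}\sim{\rm Poi}(\bar\rho/k)$, where
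$$M\mu+M'\bar\rho=(1+\epsilon)nk.$$
All remaining algorithms have zero rates and counts, and we designate $2k$ of them as *spares*. Let $\Sigma_l=\sum_j\rho_{jl}$ and $q_j^{(l)}=\rho_{jl}/\Sigma_l$. Notice that $\Sigma_l\ge M'\bar\rho\ge nk/2$.

Given the rates, define $P$ as follows. Draw $I_l\sim q^{(l)}$ independently for $l\le2k$. Put $I_l$ in position $l$, unless $I_l\in\{I_1,\dots,I_{l-1}\}$, in which case use the $l$-th spare. Fill the remaining positions in increasing order of index. The win probability vector is $p=q^{(1)}$.

**The sample.** For each $l$, form a list that contains each algorithm $j$ exactly $N_{jl}$ times, in uniformly random order. Let $n_l$ be its length. Keep the first $n$ entries, adding fresh draws from $q^{(l)}$ if $n_l<n$. Given the rates, this yields independent i.i.d. samples from the distributions $q^{(l)}$. The rule above turns them into $n$ independent rankings from $P$.

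By (9), given either sign, $\Sigma_l$ has variance at most $Cnk$, and its mean lies between $(1+\epsilon)nk$ and $(1+\epsilon)nk+CM\zeta^2$. So $n_l$ has mean at least $(1+\epsilon)n$ and variance at most $Cn$. By Chebyshev's inequality, the event $\mathcal E=\{n_l\ge n\text{ for all }l\}$ fails with probability at most $Ck/\sqrt n\le C\epsilon$. On $\mathcal E$, the rankings depend only on the counts and on independent randomness.

The expected number of spares used in position $l$ is at most
$$n\sum_{l'<l}\mathbb E\langle q^{(l)},q^{(l')}\rangle\le Cnk\,\frac{M+M'\bar\rho^2}{(nk)^2}\le Cn\epsilon.$$
Write $e_n=\epsilon+M\zeta^2/(nk)$ and $\mathbf t=(t_j)_j$. The distance $\|r^{(l)}-N_{\cdot l}\|_1$ is at most $|n_l-n|$ plus twice the number of spares used in position $l$. Hence, given either sign,
$$\mathbb E\Big\|p-\frac{\mathbf t}{nk}\Big\|_1=\mathbb E\Big|1-\frac{\Sigma_1}{nk}\Big|\le Ce_n,\qquad\mathbb E\big\|r^{(l)}-N_{\cdot l}\big\|_1\le Cne_n\quad(l\le2k).\tag{15}$$

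**The comparison.** From here on, expectations also average over $\sigma$. Let $\hat p$ be any estimator, and put $A=nk\,\hat p\,\mathbb I(\mathcal E)$. This is a randomized function of the counts, and $\sum_jA_j\le nk$. By (15),
$$\mathbb E\sum_j\min\{p_j,\hat p_j\}\le\tau+\frac1{nk}\sum_{j\le M+M'}\mathbb E\,g(t_j,A_j)+Ce_n.\tag{16}$$
Let $a_j^\sigma=k\sum_{l\le 2k}w_l^\sigma N_{jl}$, with $w^\pm$ as in (4). For the main algorithms, these are the estimates of Proposition 2. Since $\sum_j\mathbb Ea_j^\sigma\ge nk$, (15) also gives
$$\mathbb E\sum_j\min\{p_j,\hat p^{w^\sigma}_j\}\ge\tau+\frac1{nk}\sum_{j\le M+M'}\mathbb E\,g(t_j,a^\sigma_j)-Ce_n.\tag{17}$$

For a filler, $g(\bar\rho,A_j)\le g(\bar\rho,\bar\rho)$. On the other hand, $a_j^\sigma$ has mean $\bar\rho$ and variance at most $\bar\rho$, so $\mathbb E\,g(\bar\rho,a_j^\sigma)\ge g(\bar\rho,\bar\rho)-\sqrt{\bar\rho}$. In total, the fillers favor $\hat p$ by at most $M'\sqrt{\bar\rho}/(nk)\le C\epsilon$.

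Consider a main algorithm $j$. Given $\sigma$, the counts of the other algorithms are independent of $(t_j,N_j)$. By Proposition 3, their laws under the two signs differ by at most $2Mn^{-4}$ on every event. Replace them by an independent copy drawn under the minus sign. Since $|g(t_j,A_j)|\le nk$, this changes the expected score by at most $4Mkn^{-3}$. After the replacement, $A_j$ is a randomized function of $N_j$ alone. Therefore
$$\mathbb E\,g(t_j,A_j)\le\sup_a\mathbb E_Q\,g(t,a(N))+4Mkn^{-3}\le\mathbb E\,g(t_j,a_j^\sigma)-c_1\zeta+C\epsilon,$$
where the last step is Proposition 2.

Subtracting (16) from (17) and using (1),
$$\mathbb E D_{\rm TV}(p,\hat p)-\mathbb E D_{\rm TV}(p,\hat p^{w^\sigma})\ge\frac{M\zeta}{nk}(2c_1-C\zeta)-C\epsilon.$$
The constant $C$ does not depend on $\zeta_0$, so we may assume from the start that $C\zeta_0\le c_1$. Since $m\ge n^{4/5}$, the term $C\epsilon$ is negligible compared with (14). The left side is an average over $(\sigma,P)$, so it is at most the supremum in Theorem 1. Finally, $k=1$ when $K\le3$ or $m\le n$. ∎

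### 6.2 A proof for Theorem 2

If $\kappa=\log n$, the claim follows from $D_{\rm TV}\le2$. Assume therefore that $\kappa=\min\{K,\lceil m/n\rceil\}$. Write $\theta_j=np_j$ and $N_j=(r^{(1)}_j,\dots,r^{(K)}_j)$, and define
$$V(w)=\sum_j\min\{\theta_j,w\cdot N_j\},\qquad Z(w)=\sum_j\Phi_w(N_j)-V(w).$$
By (1), $D_{\rm TV}(p,\hat p^w)=2-2V(w)/n$. Also, $|V(w)-V(w')|\le n\|w-w'\|_1$. Hence
$$D_{\rm TV}(p,\hat p^{\hat w})-\min_{w\in\mathcal W}D_{\rm TV}(p,\hat p^w)\le\frac2n\Big(1+2\max_{w\in\mathcal G}|Z(w)|\Big).\tag{18}$$

**The bias.** Suppose first that the number of datasets is $n'\sim{\rm Poi}(n)$, with $\theta_j$ and $T$ unchanged. An algorithm holds exactly one position in each ranking, so its $K$ counts are independent Poisson variables. Fix an algorithm and drop its index, so that its number of wins is $N_1\sim{\rm Poi}(\theta)$. Condition on $N_2,\dots,N_K$, and let $a_s=w_1s+\sum_{l\ge2}w_lN_l$. By (5), the sum in (6) has conditional expectation
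$$\sum_{s\le T}\sum_{d\ge0}e^{-\theta}\frac{\theta^{s+d}}{(s+d)!}\cdot\frac{(s+d)!}{s!}\,c_d(a_s)=\sum_{s\le T}\mathbb P(N_1=s)\,G_{a_s}(\sqrt\theta).$$
The function $u\mapsto\min\{a,2T,u^2\}$ is $2\sqrt a$-Lipschitz, so
$$\big|G_a(\sqrt\theta)-\min\{a,\theta\}\big|\le C\sqrt{a/T}+\theta\,\mathbb I(\theta>2T).$$
Consequently, $|\mathbb E\Phi_w(N)-\mathbb E\min\{\theta,w\cdot N\}|$ is at most
$$\frac{C\,\mathbb E\sqrt{w\cdot N}}{\sqrt T}+\theta\,\mathbb I(\theta>2T)\,\mathbb P(N_1\le T)+\mathbb E\big[|N_1-\theta|;N_1>T\big].$$
If $\theta>2T$, then $\mathbb P(N_1\le T)\le\mathbb P(|N_1-\theta|\ge\theta/2)\le2/\sqrt\theta$. So the second term is at most $2\theta/\sqrt T$. The third is at most $\sqrt{\theta\,\mathbb P(N_1>T)}\le\theta/\sqrt T$.

We now sum over the algorithms. The numbers $w\cdot N_j$ add up to $n'$, and at most $\min\{Kn',m\}$ of them are nonzero. By the Cauchy–Schwarz inequality, $\sum_j\mathbb E\sqrt{w\cdot N_j}\le n\sqrt\kappa$. Since $\sum_j\theta_j=n$, under Poisson sampling we obtain
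$$|\mathbb EZ(w)|\le Cn\sqrt{\kappa/T}.\tag{19}$$

**The fluctuations.** We have $(s+d)!/s!\le2^{s+d}d!$ and $d!/(2d)!\le1/d!$. By (5), the sum in (6) is therefore bounded in absolute value by
$$2T\cdot2^T\sum_{d\ge0}\frac{(2T)^d}{d!}\le2Te^{3T}\le2Tn^{1/10}.$$
The first term of (6) changes by at most $T+1$ when one count changes by one. Adding or removing a dataset changes one count of each of $K$ algorithms. So it changes $Z(w)$ by at most $L=CKTn^{1/10}$.

It follows that the means of $Z(w)$ with $n$ and with $n'$ datasets differ by at most $L\,\mathbb E|n'-n|\le L\sqrt n$. With exactly $n$ datasets, McDiarmid's bounded differences inequality and a union bound over $\mathcal G$ give
$$\mathbb E\max_{w\in\mathcal G}|Z(w)-\mathbb EZ(w)|\le CL\sqrt{nK\log n}\le Cn^{9/10}(\log n)^{3/2},$$
where we used $K\le n^{1/5}$. Both errors are of smaller order than the right side of (19). Substituting into (18) completes the proof. ∎

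## 7 Conclusions

We asked how closely the oracle rank weights of [1] can be matched in total variation. When $m$ is at least proportional to $n$ and $2\le K\le n^{1/5}$, the optimal regret is of order $\sqrt{\kappa/\log n}$. In this range, leaving the linear family does not improve the worst-case rate, and competing with two weight vectors is as hard as competing with all of them.

These are worst-case statements, and they do not rule out gains on particular benchmarks. Our constants are not optimized, and Algorithm 1 serves to establish the rate rather than to process small studies. When $m=o(n)$, our upper and lower bounds do not match. The exact rate in that regime remains open.
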